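# Single-vector adaptive methods based on shifted inverse iteration for Maxwell eigenvalues of any multiplicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study adaptive edge element methods for the Maxwell eigenvalue problem that carry only one approximate eigenfunction and impose no divergence constraint. The domain is a Lipschitz polyhedron, the coefficients are piecewise constant Hermitian matrices, and the marking and stopping parameters are sufficiently small. One largest element is added to each marked set, which allows a coarse initial mesh. We first let each refinement be driven by an arbitrarily chosen discrete eigenfunction from a fixed window of positive eigenvalues. If the eigenfunctions of a slightly larger window can be approximated at rate $s$, then residual $\delta$ is reached with $O(\delta^{-1/s}|\log\delta|)$ elements. We then give an adaptive shifted inverse iteration that converges to one eigenfunction, whatever its multiplicity, at the best rate available for that eigenfunction. Given a uniform preconditioner of linear cost for the definite $H(\mathrm{curl})$ problem, this rate also holds with respect to the total work in exact arithmetic. The limit lies in the window but is not otherwise prescribed.

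## 1. Introduction

The resonant modes of an electromagnetic cavity are usually singular at reentrant edges and material interfaces, so their computation calls for adaptive meshes. Many cavities are also symmetric or nearly so, and their eigenvalues are then multiple or tightly clustered. The infinite-dimensional kernel of the curl adds a third difficulty, since an iterative eigensolver has to be kept away from it.

Shifted inverse iteration is attractive in this situation. Zhou et al. [28] reduced the Maxwell eigenvalue problem to a coarse eigenvalue problem and one unconstrained linear equation on a fine mesh. Building on [26], Han [17] extended this to many levels and proved a priori error estimates for eigenvalues of any multiplicity, although only one vector is iterated. He suggested developing adaptive algorithms of the same type. The question is whether one vector is still enough when it must also decide where to refine.

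The theory of adaptive methods has taken another route. Optimal rates for simple elliptic eigenvalues were proved in [12], and [7, 10] include the cost of the solver. For multiple eigenvalues and clusters, the optimality theorems [6, 11, 14] compute a basis of the whole discrete cluster and add its error indicators. Experiments with a single eigenfunction show that it can change abruptly from one mesh to the next, and this practice is advised against [4, 5]. Garau, Morin and Zuppa [16] proved that it converges for elliptic problems, but without a rate. Solin and Giani [23] proposed iterations that follow one eigenfunction and studied them numerically.

For Maxwell's equations, Boffi and Gastaldi [5] proved optimal rates for a simple eigenvalue, with exact discrete eigenpairs and a fine initial mesh. The multilevel solver of Hiptmair and Neymeyr [19] handles the kernel by a Helmholtz projection. So does the recent solver of Liang, Xu and Zhang [21], which converges uniformly on adaptive meshes for a simple principal eigenvalue. We know of no earlier rate for single-vector adaptivity at a multiple eigenvalue, and of no optimal bound on the total work of an adaptive Maxwell eigensolver.

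This paper proves results of both kinds. We assume piecewise constant coefficients, bisection meshes and sufficiently small adaptivity parameters. As in [3], one largest element is refined in every step.

1. Suppose that on every mesh an arbitrary exact or sufficiently accurate discrete eigenfunction is taken from a fixed spectral window. The choices on different meshes may be unrelated. Then the residual reaches any tolerance at the approximation rate of the eigenfunctions in a slightly larger window, up to one logarithm (Theorem 3.3).
2. An inverse iteration with two complex shifts realizes such a method. Given a uniform preconditioner of linear cost, its total work obeys the same rate up to four logarithms (Theorem 3.6). The constants in these two theorems do not depend on the distances between eigenvalues.
3. For each fixed problem, this iteration converges to one eigenfunction. It attains every algebraic rate at which that eigenfunction can be approximated, with no logarithm. With the same preconditioner, it does so with respect to the total work (Theorem 3.7). Here the constants may depend on the spectral gap.

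The usual contraction argument fails in the first result, because the error can increase when the selected eigenfunction changes. We regard the approximation error as a Hermitian form on a space of exact eigenfunctions. Each refinement decreases this form, and decreases it by a fixed factor in the selected direction, so a regularized determinant contracts. The direction is identified by a supercloseness estimate that needs no discrete spectral projection. The counting of marked elements follows [8, 24], and the summation of work follows [15]. Complex shifts for Hermitian problems appear in [13], and the choice among several shifts by means of the spectral measure is in the spirit of [1].

The schemes find some eigenpair in the window. To target one eigenvalue, the window must isolate it, but its multiplicity need not be known. The paper is theoretical and reports no computations.

We write $x\lesssim y$ for $x\le Cy$, and $x\simeq y$ if also $y\lesssim x$. The constant may depend on the root mesh, the polynomial degree, the bounds of the coefficients, and the quantities $I_0,\sigma,q,\omega(\cdot)$ of Section 2. In Section 3 it may also depend on $\theta,\kappa,s$, the first mesh and the preconditioner bounds. It never depends on the level or the tolerance.

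## 2. Preliminaries

Let $\Omega\subset\mathbb R^3$ be a bounded Lipschitz polyhedral domain of any topology, with a conforming tetrahedral root mesh $\pi^\circ$. Let $\mu$ and $\epsilon$ be Hermitian positive definite matrices that are constant on each element of $\pi^\circ$. We seek $\lambda>0$ and $u\neq0$ with
$$\operatorname{curl}(\mu^{-1}\operatorname{curl}u)=\lambda\epsilon u,\quad \operatorname{div}(\epsilon u)=0\ \text{ in }\Omega,\qquad u\times n=0\ \text{ on }\partial\Omega .$$

### 2.1. Weak forms and the spectral window

On the complex space $V=H_0(\operatorname{curl},\Omega)$ set
$$a(u,v)=(\mu^{-1}\operatorname{curl}u,\operatorname{curl}v),\qquad A(u,v)=a(u,v)+(\epsilon u,v).$$
The norm $\|\cdot\|$ and orthogonality refer to $A$. We write $Q_U$ for the orthogonal projection onto a closed subspace $U$, and $\|\cdot\|_0$ for the $L^2$ norm. The weak problem is
$$a(u,v)=\lambda(\epsilon u,v)\qquad\forall v\in V.\tag{2.1}$$
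For $\lambda>0$ it implies the divergence constraint. The eigenspace is denoted by $M(\lambda)$.

Define $T:V\to V$ by $A(Tf,v)=(\epsilon f,v)$. Then $T$ is self-adjoint, $0\le T\le I$, and (2.1) reads $Tu=\nu u$ with $\nu=1/(1+\lambda)$.

Let $N$ be the kernel of the curl in $V$ and let $X=N^\perp$. The operator $T$ is the identity on $N$. Fields $v\in X$ satisfy $\operatorname{div}(\epsilon v)=0$, so $X$ is compactly embedded in $L^2$ (see [17, 18]). Hence
$$T=Q_N+T_c,\qquad T_c=TQ_X\ \text{ compact and self-adjoint}.$$

It is convenient to describe the window in the variable $\nu$. Fix a compact interval $I_0$ that contains an eigenvalue of $T$, and a margin $\sigma>0$. Put $I_j=\{\xi:\operatorname{dist}(\xi,I_0)\le j\sigma\}$ and assume $I_3\subset(0,1)$. Let $W$ be the span of the eigenfunctions with eigenvalues in $I_3$, and let $q=\dim W$. We assume no separation between eigenvalues, either inside these intervals or across their endpoints.

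For a unit vector $u$ define
$$\nu(u)=A(Tu,u),\qquad \lambda(u)=\frac1{\nu(u)}-1=\frac{a(u,u)}{(\epsilon u,u)},\qquad R(u)=\|(T-\nu(u))u\|.$$
The spectrum of $T$ has a point within $R(u)$ of $\nu(u)$. Suppose further that an eigenvalue $\nu_*=1/(1+\lambda_*)$ has distance at least $g$ from the rest of the spectrum, and that $|\nu(u)-\nu_*|\le g/2$. The spectral theorem then gives
$$\|u-Q_{M(\lambda_*)}u\|\le\frac{2R(u)}g,\qquad |\nu(u)-\nu_*|\le\frac{4R(u)^2}{g^2}.\tag{2.2}$$

### 2.2. Edge element discretizations and error estimates

Let $\mathbb T$ be the family of conforming meshes obtained from $\pi^\circ$ by newest vertex bisection, where $\pi^\circ$ satisfies the labelling condition of [25]. These meshes are uniformly shape regular. We write $\pi'\ge\pi$ if $\pi'$ refines $\pi$, and set $h_K=|K|^{1/3}$ and $h_\pi=\max_{K\in\pi}h_K$.

Two meshes $\pi,\pi^*\in\mathbb T$ have a common refinement $\pi\oplus\pi^*\in\mathbb T$ with [8]
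$$\#(\pi\oplus\pi^*)-\#\pi\le\#\pi^*-\#\pi^\circ.\tag{2.3}$$
If $\pi_{j+1}$ is the coarsest refinement of $\pi_j$ in $\mathbb T$ that bisects all elements of $S_j\subset\pi_j$, then [25]
$$\#\pi_\ell\lesssim\#\pi_0+\sum_{j<\ell}\#S_j.\tag{2.4}$$
The constant is the same for every $\pi_0\in\mathbb T$, because $\pi_0$ can be reached from $\pi^\circ$ by marking at most $\#\pi_0$ elements.

Let $V_\pi\subset V$ be the Nédélec space of the first family, of fixed order $k\ge0$. Put $P_\pi=Q_{V_\pi}$ and $T_\pi=P_\pi T|_{V_\pi}$. The eigenvectors of $T_\pi$ are the Galerkin eigenfunctions of (2.1). For a finite-dimensional subspace $U$ and $s>0$, define
$$|U|_s=\sup_{n\ge1}\ n^s\min_{\#\pi-\#\pi^\circ\le n}\ \max_{w\in U,\ \|w\|=1}\|w-P_\pi w\|,$$
and write $|u|_s$ when $U$ is spanned by a unit vector $u$.

We use two known interpolation operators. Below, $D_K$ is a patch consisting of a fixed number of element layers around $K$.

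**(I1)** [9, Theorem 3.6] There is a linear projection $\Pi:V\to V_\pi$ that maps $N$ into $N$, such that $(\Pi v)|_K$ depends only on $v|_{D_K}$, and
$$\|\Pi v\|\lesssim\|v\|,\qquad\|\Pi v\|_0\lesssim\|v\|_0+h_\pi\|\operatorname{curl}v\|_0.$$

**(I2)** [22, Theorem 1] There is an operator $J:V\to V_\pi$ such that $v-Jv=\Phi+\nabla\psi$, with $\Phi\in H^1_0(\Omega)^3$, $\psi\in H^1_0(\Omega)$ and
$$h_K^{-1}\big(\|\Phi\|_{0,K}+\|\psi\|_{0,K}\big)+\|\nabla\Phi\|_{0,K}+\|\nabla\psi\|_{0,K}\lesssim\|v\|_{H(\operatorname{curl},D_K)}.$$

The first lemma is the form of discrete compactness that we need. Let $X_\pi$ be the orthogonal complement of $N\cap V_\pi$ in $V_\pi$.

**Lemma 2.1.** *The function*
$$\omega(h)=h+\sup_{\pi\in\mathbb T,\ h_\pi\le h}\Big(\|(I-P_\pi)T_c\|+\|Q_N|_{X_\pi}\|\Big)$$
*tends to zero as $h\to0$.*

*Proof.* Smooth compactly supported fields are dense in $V$ and $T_c$ is compact, so the first norm tends to zero.

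For the second, let $v\in X_\pi$ be a unit vector, $v_0=Q_Nv$ and $x=v-v_0\in X$. Then $\Pi v_0\in N\cap V_\pi$ and $v_0-\Pi v_0=-(x-\Pi x)$. Therefore
$$\|v_0\|^2=(\epsilon v,v_0-\Pi v_0)\lesssim\|x-\Pi x\|_0.$$
Given $\tau>0$, cover the unit ball of $X$ by finitely many $L^2$ balls of radius $\tau$ with smooth compactly supported centres. Applying (I1) to the difference between $x$ and the edge interpolant of a nearby centre gives $\|x-\Pi x\|_0\le C\tau+C_\tau h_\pi$. Since $\tau$ is arbitrary, the claim follows. ∎

When the mesh is clear, we abbreviate $P=P_\pi$ and $\omega=\omega(h_\pi)$.

For $y\in W+V_\pi$, $c\in\mathbb R$ and $S\subset\pi$, define the seminorm
$$\begin{aligned}|y|_{c,S}^2=\sum_{K\in S}\Big(&h_K^2\|\operatorname{curl}(\mu^{-1}\operatorname{curl}y)+c\epsilon y\|_{0,K}^2+h_K^2\|\operatorname{div}(\epsilon y)\|_{0,K}^2\\&+h_K\|[\mu^{-1}\operatorname{curl}y\times n]\|_{0,\partial K\cap\Omega}^2+h_K\|[\epsilon y\cdot n]\|_{0,\partial K\cap\Omega}^2\Big).\end{aligned}$$
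Brackets denote jumps. For $w\in W$ the jumps and the divergence vanish, and $\operatorname{curl}(\mu^{-1}\operatorname{curl}w)=\epsilon(T^{-1}-I)w$. The error estimator and the algebraic residual of a unit vector $u\in V_\pi$ are
$$\eta(u,S)=|u|_{-\lambda(u),S},\qquad\eta(u)=\eta(u,\pi),\qquad\alpha(u)=\|(T_\pi-\nu(u))u\|.$$

The following estimates are of standard type (cf. [2, 8, 22, 27]).

**Lemma 2.2.** *Let $\pi'\ge\pi$, $v\in V_\pi$, $y\in W+V_\pi$, $\nu\in I_3$ and $\lambda=1/\nu-1$. Then*
$$|v|_{1,\pi}\le C_1\|v\|,\qquad|y|_{1,\pi'}^2\le|y|_{1,\pi}^2-\tfrac15|y|_{1,\pi\setminus\pi'}^2,\tag{2.5}$$
$$|v|_{-\lambda,\pi}\lesssim\|(T-\nu)v\|\lesssim\|(T_\pi-\nu)v\|+|v|_{-\lambda,\pi}.\tag{2.6}$$
*Moreover, there is a set $S\subset\pi$ with $\#S\lesssim\#\pi'-\#\pi$ such that*
$$\|P_{\pi'}w-P_\pi w\|\lesssim|w-P_\pi w|_{1,S}\qquad\forall w\in W.\tag{2.7}$$

*Proof.* The first bound in (2.5) consists of inverse and trace inequalities. For the second, $y$ has no jumps inside elements of $\pi$, and each bisection reduces the weights by at least the factor $2^{-1/3}<4/5$.

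For (2.6) we use the identity
$$A((T-\nu)v,\varphi)=-\nu\big(a(v,\varphi)-\lambda(\epsilon v,\varphi)\big).\tag{2.8}$$
All four residuals of $v$ are polynomials. Testing with their products with element and face bubbles bounds the two curl terms. Testing with gradients of such products bounds the two divergence terms, since $\lambda$ is bounded away from zero. This is the argument of [2], here without oscillation terms, and it gives the left inequality.

Next let $F(\varphi)=a(y,\varphi)+c(\epsilon y,\varphi)$ with $c=1$ or $c=-\lambda$. Insert the decomposition (I2), integrate by parts on each element and use trace inequalities. This yields
$$|F(\varphi-J\varphi)|\lesssim|y|_{c,S(\varphi)}\|\varphi\|,\qquad S(\varphi)=\{K\in\pi:\varphi|_{D_K}\ne0\}.\tag{2.9}$$
Taking $y=v$ and $c=-\lambda$, and using (2.8) and $\|J\varphi\|\lesssim\|\varphi\|$, gives the right inequality in (2.6).

Finally take $y=w-P_\pi w$ and $c=1$, so that $F$ vanishes on $V_\pi$. Put $v'=P_{\pi'}w-P_\pi w$ and $\varphi=v'-\Pi v'$. On the elements of $\pi\cap\pi'$, the field $v'$ agrees with a member of $V_\pi$, obtained by copying its degrees of freedom. By (I1), $\varphi$ is therefore supported within a fixed number of layers around $\pi\setminus\pi'$. So $S(\varphi)$ lies in a set $S$ of the stated size that does not depend on $w$. Now $\|v'\|^2=F(v')=F(\varphi-J\varphi)$, and (2.9) proves (2.7). ∎

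The next lemma says that a discrete approximate eigenfunction is superclose to the Ritz projection of its own component in $W$.

**Lemma 2.3.** *Let $u\in V_\pi$ be a unit vector with $\nu=\nu(u)\in I_2$, and let $w=Q_Wu$. Then*
$$\|u-w\|\le\frac{R(u)}\sigma,\qquad\|(T-\nu)w\|+\|u-Pw\|\lesssim\alpha(u)+\omega R(u).\tag{2.10}$$

*Proof.* Put $r=(T-\nu)u$ and $e=u-w$, so that $\|r\|=R$ and $\|Pr\|=\alpha$. On $W^\perp$ the inverse of $T-\nu$ has norm at most $1/\sigma$. Since $T_c$ commutes with $T$ and $Q_W$, we obtain
$$\|e\|\le R/\sigma,\qquad\|T_ce\|\le\|T_cr\|/\sigma,\qquad\|(T-\nu)w\|=\|Q_Wr\|\lesssim\|T_cr\|.$$
Furthermore $\|T_cr\|\le\|Pr\|+\|T_c(I-P)\|R\le\alpha+\omega R$.

It remains to treat the kernel. Split $v\in V_\pi$ as $v_0+v_1$ with $v_0\in N\cap V_\pi$ and $v_1\in X_\pi$. Then
$$|A(Q_Nr,v)|=|A(r,v_0)+A(r,Q_Nv_1)|\le(\alpha+\omega R)\|v\|.$$
As $Q_Nr=(1-\nu)Q_Ne$, this gives $\|PQ_Ne\|\lesssim\alpha+\omega R$. Now apply $P$ to the identity
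$$\nu e=(T-\nu)w+T_ce+Q_Ne-r.$$
Each term on the right has been bounded, and $Pe=u-Pw$. ∎

**Corollary 2.4.** *For $w\in W$,*
$$\|w-Pw\|+|w-Pw|_{1,\pi}\lesssim\omega\|w\|.\tag{2.11}$$
*If $h_\pi$ is sufficiently small, then $T_\pi$ has an eigenvalue in $I_{1/2}$ and at most $q$ eigenvalues in $I_2$, counted with multiplicity. Every unit eigenvector $\varphi$ with eigenvalue in $I_2$ then satisfies $R(\varphi)\lesssim\omega$.*

*Proof.* Let $w\in W$ be a unit eigenfunction with eigenvalue $\nu=1/(1+\lambda)$. Then $\|w-Pw\|\le\omega/\nu$ and $\|(T-\nu)Pw\|\le\|w-Pw\|$. Since $|w|_{-\lambda,\pi}=0$, (2.6) gives $|w-Pw|_{-\lambda,\pi}\lesssim\omega$. Replacing the index $-\lambda$ by $1$ changes this seminorm by at most $C\|w-Pw\|$. Expansion in an orthonormal eigenbasis of $W$ proves (2.11). The same bounds show that $T_\pi$ has an eigenvalue within $C\omega$ of $\nu$, and we may take $\nu\in I_0$.

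For a discrete eigenvector $\varphi$ put $w=Q_W\varphi$. By (2.10) and (2.11),
$$R(\varphi)\le\|(T-\nu(\varphi))w\|+\|\varphi-Pw\|+\|w-Pw\|\lesssim\omega R(\varphi)+\omega.$$
Hence $R(\varphi)\lesssim\omega$ and $\|Q_W\varphi\|^2\ge1-C\omega^2$ for small $\omega$. If there were $q+1$ orthonormal such vectors, Bessel's inequality would give $(q+1)(1-C\omega^2)\le q$. This is false for small $\omega$. ∎

## 3. Adaptive schemes based on shifted inverse iteration

### 3.1. Adaptive schemes

Fix $\theta,\kappa\in(0,1)$. We call a unit vector $u\in V_\pi$ *admissible* if
$$\nu(u)\in I_1\qquad\text{and}\qquad\alpha(u)\le\kappa\,\eta(u).$$
Every normalized discrete eigenfunction with eigenvalue in $I_1$ is admissible.

**Scheme 3.1.** Adaptive loop with one arbitrary vector.
Given $\pi_0\in\mathbb T$, set $\ell\Leftarrow0$.

**Step 1.** Choose any admissible $u_\ell\in V_{\pi_\ell}$ and put $\eta_\ell=\eta(u_\ell)$.

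**Step 2.** Choose $\mathcal M_\ell\subset\pi_\ell$ with $\eta(u_\ell,\mathcal M_\ell)\ge\theta\eta_\ell$, of at most twice the least possible cardinality.

**Step 3.** Bisect the elements of $\mathcal M_\ell$ and one element of largest volume, and restore conformity. Call the result $\pi_{\ell+1}$, set $\ell\Leftarrow\ell+1$ and return to Step 1.

Our results apply to every finite or infinite run of this loop. By Corollary 2.4, Step 1 is always possible once the mesh is fine enough.

The second scheme specifies how the vectors are found. In it, $\tilde\alpha(u)$ is a number, computed once for each vector and mesh, with $\alpha(u)\le\tilde\alpha(u)\le1.02\,\alpha(u)$.

**Scheme 3.2.** Adaptive inverse iteration with two shifts.
Given $\pi_0\in\mathbb T$ and a tolerance $\delta\ge0$.

**Step 1.** Set $\ell\Leftarrow0$. Solve the discrete eigenvalue problem on $\pi_0$ and take a unit eigenfunction $u$ with $\nu(u)\in I_{1/2}$. If there is none, go to Step 5.

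**Step 2.** If $\tilde\alpha(u)+\eta(u)\le\delta$, output $(\lambda(u),u)$ and stop. Otherwise, if $\tilde\alpha(u)\le\kappa\eta(u)$, go to Step 4.

**Step 3.** Put $\nu=\nu(u)$. For both shifts $z_\pm=\nu+t(\pm1+\mathrm i)/2$, find $d_\pm\in V_{\pi_\ell}$ with
$$\|(T_{\pi_\ell}-z_\pm)d_\pm-(T_{\pi_\ell}-\nu)u\|\le\alpha(u)/100,\tag{3.1}$$
and set $u_\pm=(u-d_\pm)/\|u-d_\pm\|$. Replace $u$ by whichever of $u,u_+,u_-$ has the smallest $\tilde\alpha$, and set $t\Leftarrow\frac{15}{16}t$. Return to Step 2 if $\nu(u)\in I_1$, and go to Step 5 otherwise.

**Step 4.** Set $u_\ell\Leftarrow u$ and construct $\pi_{\ell+1}$ as in Scheme 3.1. Set $\ell\Leftarrow\ell+1$ and $t\Leftarrow1$, and return to Step 2.

**Step 5 (restart).** Refine $\pi_0$ by marking all of its elements, and return to Step 1.

**Remark 3.1.** Inequality (3.1) asks for a solution, with relative residual $1/100$, of the unconstrained shifted Maxwell equation
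$$a(d,v)-(z^{-1}-1)(\epsilon d,v)=\frac\nu z\big(a(u,v)-\lambda(u)(\epsilon u,v)\big)\qquad\forall v\in V_{\pi_\ell}.$$
It is solvable on every mesh, because $z$ is not real. For the exact solution, $u-d$ is a multiple of $(T_{\pi_\ell}-z)^{-1}u$. Step 3 is thus a shifted inverse iteration in correction form.

The following condition is needed only for statements about work.

**Condition 3.1.** Let $\mathsf A$ be the matrix of $A$ on $V_\pi$. On each mesh there is a Hermitian positive definite preconditioner $\mathsf B$ that can be set up and applied in $O(\#\pi)$ operations. The spectrum of $\mathsf B\mathsf A$ lies between known positive constants independent of $\pi$.

This concerns only the definite problem. For lowest order elements, local multigrid provides such a preconditioner under the geometric hypotheses of [20, Theorem 4.2]. We count operations in exact arithmetic. Estimation, marking and refinement have linear cost [24]. The eigenvalue problems of Step 1 will turn out to have bounded size, and we count their solution as a constant cost.

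### 3.2. Error analysis for an arbitrary choice of vectors

With $C_1$ from (2.5), put $\gamma=(\theta/(8C_1))^2$ and define
$$E_\pi(w)=\min_{v\in V_\pi}\big(\|w-v\|^2+\gamma|w-v|_{1,\pi}^2\big),\qquad w\in W.$$
This is a squared distance to a subspace in a Hilbert norm, so $E_\pi$ is a nonnegative Hermitian form on $W$. By (2.5) and (2.11),
$$E_{\pi'}(w)\le E_\pi(w)\lesssim\omega(h_\pi)^2\|w\|^2\qquad\text{for all }w\in W,\ \pi'\ge\pi.\tag{3.2}$$
The first inequality holds with constant one in every direction, including those the marking has ignored. This is why $E_\pi$ is defined by a minimum.

**Lemma 3.1.** *There are $\theta_0,c_0,c_1\in(0,1)$, independent of $\theta$ and $\kappa$, with the following property. Let $\theta\le\theta_0$ and $\kappa+\omega(h_\pi)\le c_0\theta$. Let $u\in V_\pi$ be admissible, $w=Q_Wu$ and $\eta=\eta(u)$, and let $\mathcal M$ be chosen as in Step 2 of Scheme 3.1.*

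*(a) We have $E_\pi(w)\simeq\eta^2$.*

*(b) If $\pi'\ge\pi$ and $\|w-P_{\pi'}w\|\le c_1\eta$, then $\#\mathcal M\lesssim\#\pi'-\#\pi$.*

*(c) If $\pi'\ge\pi$ and $\mathcal M\subset\pi\setminus\pi'$, then $E_{\pi'}(w)\le\rho E_\pi(w)$, where $\rho<1$ is independent of $u$, $\pi$ and $\pi'$.*

*Proof.* By (2.6), $R(u)\simeq\eta$. Lemma 2.3 gives
$$R(u)\le\|(T-\nu(u))w\|+\|u-Pw\|+\|w-Pw\|\le C(\kappa+\omega)\eta+\|w-Pw\|.$$
Also $\|w-Pw\|\le\|w-u\|\lesssim\eta$. For small $c_0$ we conclude that
$$\|w-Pw\|\simeq\eta.\tag{3.3}$$

Let $S\subset\pi$ and $\lambda=\lambda(u)$, and consider in turn
$$|u|_{-\lambda,S},\qquad|u-w|_{-\lambda,S},\qquad|u-w|_{1,S},\qquad|Pw-w|_{1,S}.$$
Consecutive terms differ by at most $Ch_\pi\|(T-\nu(u))w\|$, $Ch_\pi\|u-w\|$ and $C_1\|u-Pw\|$, respectively. By (2.10) and $h_\pi\le\omega$,
$$\big|\eta(u,S)-|w-Pw|_{1,S}\big|\le C_2(\kappa+\omega)\eta.\tag{3.4}$$
The constants so far do not depend on $\theta$ or $\kappa$. Choose $c_0\le1/(2C_2)$. Then
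$$|w-Pw|_{1,\pi}\le2\eta,\qquad|w-Pw|_{1,\mathcal M}\ge\theta\eta/2.\tag{3.5}$$
Part (a) follows from (3.3) and (3.5).

For (b), take the set $S$ of (2.7). Then (3.3) and (3.4) give
$$\eta\lesssim\|w-P_{\pi'}w\|+|w-Pw|_{1,S},\qquad\text{hence}\qquad\eta\le C_3\big((c_0+c_1)\eta+\eta(u,S)\big).$$
Choose $c_0,c_1\le1/(4C_3)$ and $\theta_0\le1/(2C_3)$. Then $\eta(u,S)\ge\theta\eta$, and so $\#\mathcal M\le2\#S$.

For (c), let $v$ attain the minimum in $E_\pi(w)$. Comparing $v$ with $Pw$ and using Pythagoras' theorem, we find
$$\|v-Pw\|^2\le\gamma|w-Pw|_{1,\pi}^2\le4\gamma\eta^2.$$
Thus $|w-v|_{1,\mathcal M}\ge\theta\eta/2-2C_1\sqrt\gamma\,\eta=\theta\eta/4$. The same $v$ is a candidate on $\pi'$, so (2.5) yields
$$E_{\pi'}(w)\le E_\pi(w)-\gamma\theta^2\eta^2/80.$$
Together with (a), this proves (c). ∎

**Condition 3.2.** The parameters satisfy $\theta\le\theta_0$ and $\kappa\le c_0\theta/2$.

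Fix $h_*>0$ such that $\omega(h_*)\le c_0\theta/2$ and Corollary 2.4 applies when $h_\pi\le h_*$. We call such meshes *fine*.

Only finitely many descendants of the root elements exceed a given size, and each step bisects a largest element. Hence $h_{\pi_\ell}\to0$ in every infinite run, and $\pi_\ell$ is fine for all $\ell\ge\ell_0$, where $\ell_0\lesssim1$. By (2.4), the meshes up to level $\ell_0$ have bounded cardinality. From now on we write $w_\ell=Q_Wu_\ell$, $E_\ell=E_{\pi_\ell}$ and $\omega_\ell=\omega(h_{\pi_\ell})$.

The next lemma takes the place of the usual contraction theorem.

**Lemma 3.2.** *Assume Condition 3.2, and let $\pi_m$ be a fine mesh in a run of Scheme 3.1. Then for every $\delta>0$,*
$$\#\{\ell\ge m:\eta_\ell>\delta\}\lesssim\log\Big(1+\frac{\omega_m^2}{\delta^2}\Big),\qquad\sum_{\ell\ge m}\eta_\ell\lesssim\omega_m.\tag{3.6}$$
*The constants do not depend on $\pi_0$ or on the choices made in the run.*

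*Proof.* By Lemma 3.1(a), $E_\ell(w_\ell)\ge c_2\eta_\ell^2$ for some $c_2>0$. Consider the positive definite forms
$$G_\ell(w)=E_\ell(w)+c_2\delta^2\|w\|^2,\qquad w\in W,$$
and their determinants in an orthonormal basis of $W$. By (3.2), all eigenvalues of $G_{\ell+1}$ relative to $G_\ell$ lie in $(0,1]$. In particular $\det G_\ell$ is nonincreasing.

Suppose that $\eta_\ell>\delta$. Since $\|w_\ell\|\le1$, we have $E_\ell(w_\ell)\ge G_\ell(w_\ell)/2>0$. Lemma 3.1(c) then gives
$$G_{\ell+1}(w_\ell)\le\tfrac{1+\rho}2\,G_\ell(w_\ell).$$
So the smallest relative eigenvalue is at most $(1+\rho)/2$, and
$$\det G_{\ell+1}\le\tfrac{1+\rho}2\det G_\ell.$$
On the other hand, $(c_2\delta^2)^q\le\det G_\ell\le(c_2\delta^2+C\omega_m^2)^q$ for all $\ell\ge m$. This proves the first estimate. The second follows by integrating it over $\delta$, since $\int_0^\infty\log(1+\omega_m^2/\delta^2)\,d\delta$ is a constant multiple of $\omega_m$. ∎

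For $0<\delta\le1/2$ put $n_\delta=1+(|W|_s/\delta)^{1/s}$.

**Theorem 3.3.** *Assume Condition 3.2 and consider any run of Scheme 3.1. Let $s>0$ and $0<\delta\le1/2$. If $\eta_\ell>\delta$ for all $\ell<L$, then*
$$L\lesssim|\log\delta|,\qquad\#\pi_L\lesssim n_\delta|\log\delta|.\tag{3.7}$$
*In particular, these bounds hold at the first level with $\eta_L\le\delta$, and there $R(u_L)\lesssim\delta$. The constants depend neither on the choice of the vectors nor on the distances between eigenvalues.*

*Proof.* The bound on $L$ follows from Lemma 3.2 with $m=\ell_0$.

Assume $|W|_s<\infty$, as otherwise there is nothing more to prove. Then there is a mesh $\pi^*$ with $\#\pi^*-\#\pi^\circ\lesssim n_\delta$ on which every unit vector of $W$ is approximated within $c_1\delta$. For $\ell_0\le\ell<L$, apply Lemma 3.1(b) with $\pi'=\pi_\ell\oplus\pi^*$. By (2.3), $\#\mathcal M_\ell\lesssim n_\delta$. Now (2.4) gives
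$$\#\pi_L\lesssim1+\sum_{\ell<L}(\#\mathcal M_\ell+1)\lesssim n_\delta|\log\delta|.$$
The residual bound is (2.6). ∎

**Remark 3.2.** If $\pi_0$ is fine, this proof does not use the refinement of a largest element. Theorem 3.3 then covers the standard adaptive loop, with any one discrete eigenfunction from the window on each mesh. It does not say that $\eta_\ell$ decreases, nor that eigenfunctions which were never selected are well approximated. We do not know whether the logarithm in the mesh bound can be removed for arbitrary choices.

### 3.3. Error and work estimates for the inverse iteration

We first show that Step 3 of Scheme 3.2 makes progress on any mesh.

**Lemma 3.4.** *In Step 3, suppose that $\alpha=\alpha(u)\le t$. Then both vectors $u_\pm$ are well defined, and*
$$\|u_\pm-u\|\le\frac{6\alpha}t,\qquad|\nu(u_\pm)-\nu(u)|\le\frac{36\alpha^2}t,\qquad\min_\pm\alpha(u_\pm)\le0.91\,t.\tag{3.8}$$

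*Proof.* Put $H=T_\pi-\nu(u)$, so that $\|Hu\|=\alpha$ and $A(Hu,u)=0$. Fix a sign, let $\zeta=t(\pm1+\mathrm i)/2$, and write $d=d_\pm$ and $y=u-d$. By (3.1),
$$(H-\zeta)d=Hu+f,\qquad\|f\|\le\alpha/100,\qquad Hy=-f-\zeta d.\tag{3.9}$$
An exact solve would give $y^0=-\zeta(H-\zeta)^{-1}u$. Since $\|(H-\zeta)^{-1}\|\le2/t$, we have $\|d\|\le3\alpha/t$ and $\|y-y^0\|\le1/50$.

The Cauchy–Schwarz inequality gives $1\le\|(H-\zeta)^{-1}u\|\,\|(H-\bar\zeta)u\|$, and $\|(H-\bar\zeta)u\|^2=\alpha^2+t^2/2\le3t^2/2$. Hence $\|y^0\|\ge1/\sqrt3$ and $\|y\|\ge1/2$. It follows that $\|u_\pm-u\|\le2\|d\|\le6\alpha/t$, and (3.9) gives $\|Hu_\pm\|\le5\alpha$. The second estimate in (3.8) now follows from
$$\nu(u_\pm)-\nu(u)=A(Hu_\pm,u_\pm-u)+A(u_\pm-u,Hu).$$

For the third, note that for real $x$,
$$\frac12\sum_\pm\Big|x-\frac{\pm1+\mathrm i}2\Big|^{-2}=\frac{x^2+1/2}{x^4+1/4}\ge2-x^2.$$
The inequality is equivalent to $x^2\big((x^2-1)^2+1/4\big)\ge0$. Apply it to the operator $H/t$ and the vector $u$. For at least one sign,
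$$t^2\|(H-\zeta)^{-1}u\|^2\ge2-\alpha^2/t^2\ge1,$$
that is, $\|y^0\|^2\ge1/2$. For this sign,
$$\|(H-\operatorname{Re}\zeta)y^0\|^2=|\zeta|^2-(\operatorname{Im}\zeta)^2\|y^0\|^2\le3t^2/8.$$
Moreover $\|(H-\operatorname{Re}\zeta)(y-y^0)\|\le\|f\|$. The Rayleigh quotient minimizes the residual over all shifts, so
$$\alpha(u_\pm)\le\frac{\sqrt{3/8}+0.01}{\sqrt{1/2}-0.02}\,t\le0.91\,t.\qquad∎$$

On a level $\ell\ge1$, denote the successive vectors by $u^0=u_{\ell-1},u^1,\dots$ Put $\tilde\alpha_j=\tilde\alpha(u^j)$ and $t_j=(15/16)^j$. Since $0\le T_\pi\le I$, we have $\tilde\alpha_0\le0.51\le t_0$. As $1.02\cdot0.91<15/16$, induction and (2.6) give
$$\tilde\alpha_j\le\min\{\tilde\alpha_0,t_j\},\qquad\tilde\alpha_0\le1.02\,R(u_{\ell-1})\lesssim\eta_{\ell-1}.\tag{3.10}$$
Summing two geometric series, we obtain from (3.8)
$$\sum_j|\nu(u^{j+1})-\nu(u^j)|\lesssim\sum_j\frac{\min\{\tilde\alpha_0,t_j\}^2}{t_j}\lesssim\eta_{\ell-1}.\tag{3.11}$$

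Each level is left after finitely many passes, even if $\delta=0$. Indeed, $\eta(u)=0$ would imply $\operatorname{curl}(\mu^{-1}\operatorname{curl}u)=\lambda(u)\epsilon u$ on each element. This is impossible for a nonzero piecewise polynomial with $\lambda(u)>0$, because the left side has lower degree. So $\eta$ has a positive minimum on the compact set of unit vectors of $V_\pi$ with $\nu(u)\in I_1$, whereas $\tilde\alpha_j\to0$.

**Lemma 3.5.** *Assume Condition 3.1. On a fine mesh, one pass through Steps 2 and 3 costs $\lesssim\#\pi\,(1+|\log t|)$ operations.*

*Proof.* Let $\mathsf M$ be the matrix of $(\epsilon\cdot,\cdot)$. Then $\alpha(u)^2=\mathsf r^*\mathsf A^{-1}\mathsf r$, where $\mathsf r=(\mathsf M-\nu\mathsf A)\mathsf u$. A bounded number of preconditioned conjugate gradient steps therefore gives $\tilde\alpha(u)$.

The ordered singular values $s_1\le s_2\le\dots\le s_{\max}$ of $\mathsf G=\mathsf B^{1/2}(\mathsf M-z\mathsf A)\mathsf B^{1/2}$ are comparable to the ordered numbers $|\xi-z|$, where $\xi$ runs through the eigenvalues of $T_\pi$. Thus $t\lesssim s_j\lesssim1$.

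All but at most $q$ of the numbers $|\xi-z|$ are at least $\sigma/2$. For $t\ge\sigma$ this holds because $\operatorname{Im}z=t/2$. For $t<\sigma$ we have $\operatorname{Re}z\in I_{3/2}$, and Corollary 2.4 applies.

Now use conjugate gradients on the normal equations, which requires only products with $\mathsf A$, $\mathsf M$ and $\mathsf B$. After $m$ steps, the relative residual is at most $\max_j|p(s_j^2)|$ for every polynomial $p$ of degree at most $m$ with $p(0)=1$. The classical choice for outlying eigenvalues,
$$p(x)=\Big(1-\frac x{s_{\max}^2}\Big)^{m-q}\prod_{j\le q}\Big(1-\frac x{s_j^2}\Big),$$
gives the bound $(C/t)^{2q}(1-c)^{m-q}$ with a constant $c>0$. The residual norm is equivalent to the one in (3.1), so $m\lesssim1+|\log t|$ steps suffice. ∎

**Theorem 3.6.** *Assume Condition 3.2, and let $\pi_0\in\mathbb T$ be arbitrary. Scheme 3.2 restarts a bounded number of times, uniformly in $\delta\ge0$. For $0<\delta\le1/2$ it stops with a unit vector $u$ such that*
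$$\nu(u)\in I_1,\qquad R(u)\lesssim\delta,$$
*and all its meshes have $\lesssim n_\delta|\log\delta|$ elements. If Condition 3.1 also holds, the total work is $\lesssim n_\delta|\log\delta|^4$. The constants do not depend on the distances between eigenvalues.*

*Proof.* Between two restarts, the accepted vectors $u_\ell$ form a run of Scheme 3.1.

Suppose that $\pi_0$ is fine. Then Step 1 succeeds by Corollary 2.4. By (3.11) and Lemma 3.2, the total variation of $\nu(u)$, up to and including a first exit from $I_1$, is at most $C\omega(h_{\pi_0})$. Here $C$ does not depend on $\pi_0$. Once this bound is below $\sigma/2$, no exit can occur. Each restart reduces $h_{\pi_0}$ by at least the factor $2^{-1/3}$. So the number of restarts and the sizes of all starting meshes are bounded.

Let $\delta>0$. Every accepted vector has failed the stopping test, so
$$\eta_\ell>\delta/(1+\kappa).\tag{3.12}$$
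Theorem 3.3 then bounds the number of levels in each run by $C|\log\delta|$, and the mesh sizes by $Cn_\delta|\log\delta|$. A vector that enters Step 3 has failed both tests of Step 2, so
$$t_j\ge\tilde\alpha_j>\kappa\delta/(1+\kappa).\tag{3.13}$$
Hence each level has $\lesssim|\log\delta|$ passes, and the scheme stops. The residual bound is (2.6).

By Lemma 3.5 and (3.13), a pass on a fine mesh costs $\lesssim\#\pi_\ell|\log\delta|$. The other meshes have bounded size, so conjugate gradients terminate on them in a bounded number of steps. Multiplying these bounds gives the work estimate. ∎

We can now prove the sharp result. The key point is that the iteration eventually moves the vector by no more than a multiple of the current error, even within a multiple eigenspace. We regard the computation with tolerance $\delta>0$ as an initial part of the computation with $\delta=0$.

**Theorem 3.7.** *Assume Condition 3.2, and let $\pi_0\in\mathbb T$ be arbitrary. Let $u_\ell$ be the vectors produced by Scheme 3.2 with $\delta=0$ after its last restart.*

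*(a) The sequence $u_\ell$ converges in $V$ to a unit eigenfunction $u_*$ of (2.1). Its eigenvalue $\lambda_*>0$ satisfies $1/(1+\lambda_*)\in I_1$ and may have any multiplicity. For some $\rho_1<1$ and all $\ell,j\ge0$,*
$$\|u_\ell-u_*\|\simeq\eta_\ell,\qquad|\lambda(u_\ell)-\lambda_*|\lesssim\eta_\ell^2,\qquad\eta_{\ell+j}\lesssim\rho_1^j\eta_\ell.\tag{3.14}$$

*(b) For every $s>0$,*
$$|u_*|_s<\infty\quad\Longleftrightarrow\quad\sup_\ell\ (\#\pi_\ell)^s\|u_\ell-u_*\|<\infty.$$

*(c) If $|u_*|_s<\infty$ and Condition 3.1 holds, then for $0<\delta\le1/2$ the scheme uses $\lesssim\delta^{-1/s}$ operations in total. Its output satisfies*
$$\operatorname{dist}(u,M(\lambda_*))\lesssim\delta,\qquad|\lambda(u)-\lambda_*|\lesssim\delta^2.$$

*In this theorem the constants may also depend on the computation with $\delta=0$, in particular on $|u_*|_s$ and on the distance from $\lambda_*$ to the eigenvalues different from it. They are independent of $\ell$, $j$ and $\delta$.*

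*Proof.* *1. The limit eigenvalue.* By Lemma 3.2, $\sum\eta_\ell<\infty$. By (3.11), the Rayleigh quotients of all iterates, inner ones included, converge to some $\nu_*\in I_1$. Since $R(u_\ell)\to0$, the number $\nu_*=1/(1+\lambda_*)$ is an eigenvalue of $T$. Let $g$ be the smaller of $\sigma$ and the distance from $\nu_*$ to the rest of the spectrum, and put $Q_*=Q_{M(\lambda_*)}$.

*2. Fast decay of the algebraic residual.* Let $u$ enter Step 3 on a large level $\ell$, and use the notation of Lemma 3.4. Since $\kappa\eta(u)<\tilde\alpha(u)$, (2.6) and (3.10) give
$$R=R(u)\lesssim\alpha\lesssim\eta_{\ell-1}.$$

Let $Q$ be the orthogonal projection of $V$ onto the span of the eigenvectors of $T_{\pi_\ell}$ with eigenvalues within $g/2$ of $\nu_*$. By Corollary 2.4, this span has an orthonormal basis of at most $q$ eigenvectors, each with residual $\lesssim\omega_\ell$. Hence (2.2) gives $\|(I-Q_*)Q\|\lesssim\omega_\ell$. With $r=(T-\nu(u))u$, a second use of (2.2) yields
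$$\|QHu\|=\|Qr\|\le\|Q_*r\|+C\omega_\ell R\le|\nu(u)-\nu_*|+C\omega_\ell R\lesssim(\eta_{\ell-1}+\omega_\ell)\,\alpha.$$
Thus only a vanishing fraction of the algebraic residual lies in the discrete cluster near $\nu_*$.

Choose $j_0$ with $t_{j_0}\le g/40$, and let $t\le t_{j_0}$. For large $\ell$ we have $|\nu(u)-\nu_*|\le g/8$, so both shifts are at distance at least $g/4$ from the remaining eigenvalues of $T_{\pi_\ell}$. From (3.9),
$$t\|d\|\le2\|QHu\|+\frac{4t}g\alpha+\frac\alpha{50}\le\frac\alpha8$$
for all sufficiently large $\ell$. Then $\|y\|\ge7/8$ and, again by (3.9), $\|Hy\|\le\alpha/10$. Consequently, on all sufficiently large levels,
$$\tilde\alpha_{j+1}\le\tilde\alpha_j/2\qquad\text{for }j\ge j_0.\tag{3.15}$$

*3. Convergence of the vectors.* By (3.8), (3.10) and (3.15),
$$\|u_\ell-u_{\ell-1}\|\le6\sum_j\frac{\tilde\alpha_j}{t_j}\lesssim\tilde\alpha_0\sum_{j\ge0}\Big(\frac8{15}\Big)^j\lesssim\eta_{\ell-1}.\tag{3.16}$$
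So $u_\ell$ converges to a unit vector $u_*$, and $Tu_*=\nu_*u_*$.

The square root of $E_{\ell+1}$ is a seminorm. By Lemma 3.1, (3.2) and (3.16),
$$\begin{aligned}E_{\ell+1}(w_{\ell+1})^{1/2}&\le E_{\ell+1}(w_\ell)^{1/2}+C\omega_{\ell+1}\|u_{\ell+1}-u_\ell\|\\&\le(\sqrt\rho+C\omega_{\ell+1})\,E_\ell(w_\ell)^{1/2}.\end{aligned}$$
Since $\omega_\ell\to0$, this proves the last estimate of (3.14) for large $\ell$. The finitely many earlier levels have $\eta_\ell>0$ and affect only the constant.

Summing (3.16) now gives $\|u_\ell-u_*\|\lesssim\eta_\ell$. Conversely,
$$\eta_\ell\lesssim R(u_\ell)\le\|(T-\nu_*)u_\ell\|\le\|u_\ell-u_*\|.$$
The eigenvalue estimate follows from (2.2). This proves (a).

*4. The rate.* Let $|u_*|_s<\infty$. Choose $\pi^*$ with $\#\pi^*-\#\pi^\circ\lesssim\eta_\ell^{-1/s}$ and $\|u_*-P_{\pi^*}u_*\|\le c_1\eta_\ell/2$, and put $\pi'=\pi_\ell\oplus\pi^*$. The difference $w_\ell-u_*=Q_W(u_\ell-u_*)$ lies in $W$ and has norm $\lesssim\eta_\ell$. By (2.11),
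$$\|w_\ell-P_{\pi'}w_\ell\|\le c_1\eta_\ell/2+C\omega_\ell\eta_\ell\le c_1\eta_\ell$$
for large $\ell$. Lemma 3.1(b) and (2.3) give $\#\mathcal M_\ell\lesssim\eta_\ell^{-1/s}$. By (2.4) and (3.14),
$$\#\pi_{\ell+1}\lesssim\sum_{j\le\ell}\eta_j^{-1/s}\lesssim\eta_\ell^{-1/s}.\tag{3.17}$$
This proves one direction of (b). For the other, (2.4) shows that $\#\pi_{\ell+1}\lesssim\#\pi_\ell$. In the definition of $|u_*|_s$ we may therefore use, for each large $n$, the last mesh $\pi_\ell$ with $\#\pi_\ell-\#\pi^\circ\le n$.

*5. The work.* The abandoned runs and any fixed number of initial levels contain finitely many iterates, all tested with a positive estimator. Their cost is a constant. For small $\delta$, the scheme therefore stops on a large level $L$ of the last run. The accuracy claims follow from (2.2) and $R(u)\lesssim\delta$, and larger $\delta$ are covered by increasing the constants.

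On a large level $\ell\le L$, (3.10), (3.13) and (3.15) bound the number of passes by $C\log(2+\eta_{\ell-1}/\delta)$. By Lemma 3.5, pass $j$ costs $\lesssim(1+j)\#\pi_\ell$. Using (3.12) and (3.17), the level costs at most
$$C\eta_{\ell-1}^{-1/s}\log^2\Big(2+\frac{\eta_{\ell-1}}\delta\Big)\lesssim\delta^{-1/(2s)}\,\eta_{\ell-1}^{-1/(2s)}.$$
By (3.14) and (3.12), the sum over $\ell\le L$ is $\lesssim\delta^{-1/(2s)}\eta_{L-1}^{-1/(2s)}\lesssim\delta^{-1/s}$. This proves (c). ∎

**Remark 3.3.** The rate in Theorem 3.7 is determined by $u_*$ alone. The cluster theorems [6, 11, 14] give the rate of the whole eigenspace, which is that of its least approximable member. Neither scheme uses $q$, $g$, $h_*$ or the multiplicity as an input.

## References

[1] J. Banks, J. Garza-Vargas and N. Srivastava, Global convergence of Hessenberg shifted QR I: exact arithmetic, arXiv:2111.07976.

[2] R. Beck, R. Hiptmair, R. H. W. Hoppe and B. Wohlmuth, Residual based a posteriori error estimators for eddy current computation, M2AN Math. Model. Numer. Anal. 34 (2000).

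[3] A. Bespalov, A. Haberl and D. Praetorius, Adaptive FEM with coarse initial mesh guarantees optimal convergence rates for compactly perturbed elliptic problems, Comput. Methods Appl. Mech. Engrg. 317 (2017).

[4] D. Boffi, R. G. Durán, F. Gardini and L. Gastaldi, A posteriori error analysis for nonconforming approximation of multiple eigenvalues, arXiv:1404.5560.

[5] D. Boffi and L. Gastaldi, Adaptive finite element method for the Maxwell eigenvalue problem, SIAM J. Numer. Anal. 57 (2019).

[6] A. Bonito and A. Demlow, Convergence and optimality of higher-order adaptive finite element methods for eigenvalue clusters, SIAM J. Numer. Anal. 54 (2016).

[7] C. Carstensen and J. Gedicke, An adaptive finite element eigenvalue solver of asymptotic quasi-optimal computational complexity, SIAM J. Numer. Anal. 50 (2012).

[8] J. M. Cascón, C. Kreuzer, R. H. Nochetto and K. G. Siebert, Quasi-optimal convergence rate for an adaptive finite element method, SIAM J. Numer. Anal. 46 (2008).

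[9] T. Chaumont-Frelet and M. Vohralík, A stable local commuting projector and optimal hp approximation estimates in H(curl), arXiv:2210.09701.

[10] W. Dahmen, T. Rohwedder, R. Schneider and A. Zeiser, Adaptive eigenvalue computation: complexity estimates, Numer. Math. 110 (2008).

[11] X. Dai, L. He and A. Zhou, Convergence rate and quasi-optimal complexity of adaptive finite element computations for multiple eigenvalues, arXiv:1210.1846.

[12] X. Dai, J. Xu and A. Zhou, Convergence and optimal complexity of adaptive finite element eigenvalue computations, Numer. Math. 110 (2008).

[13] N. Friess, A. D. Gilbert and R. Scheichl, A complex-projected Rayleigh quotient iteration for targeting interior eigenvalues, arXiv:2312.02847.

[14] D. Gallistl, An optimal adaptive FEM for eigenvalue clusters, Numer. Math. 130 (2015).

[15] G. Gantner, A. Haberl, D. Praetorius and S. Schimanko, Rate optimality of adaptive finite element methods with respect to overall computational costs, Math. Comp. 90 (2021).

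[16] E. M. Garau, P. Morin and C. Zuppa, Convergence of adaptive finite element methods for eigenvalue problems, Math. Models Methods Appl. Sci. 19 (2009).

[17] J. Han, Multigrid methods based on shifted inverse iteration for the Maxwell eigenvalue problem, arXiv:1702.08241.

[18] R. Hiptmair, Finite elements in computational electromagnetism, Acta Numer. 11 (2002).

[19] R. Hiptmair and K. Neymeyr, Multilevel method for mixed eigenproblems, SIAM J. Sci. Comput. 23 (2002).

[20] R. Hiptmair and W. Zheng, Local multigrid in H(curl), arXiv:0901.0764.

[21] Q. Liang, X. Xu and Q. Zhang, Adaptive multilevel methods for the Maxwell eigenvalue problem, arXiv:2603.29718.

[22] J. Schöberl, A posteriori error estimates for Maxwell equations, Math. Comp. 77 (2008).

[23] P. Solin and S. Giani, An iterative adaptive finite element method for elliptic eigenvalue problems, J. Comput. Appl. Math. 236 (2012).

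[24] R. Stevenson, Optimality of a standard adaptive finite element method, Found. Comput. Math. 7 (2007).

[25] R. Stevenson, The completion of locally refined simplicial partitions created by bisection, Math. Comp. 77 (2008).

[26] Y. Yang, H. Bi, J. Han and Y. Yu, The shifted-inverse iteration based on the multigrid discretizations for eigenvalue problems, SIAM J. Sci. Comput. 37 (2015).

[27] L. Zhong, L. Chen, S. Shu, G. Wittum and J. Xu, Convergence and optimality of adaptive edge finite element methods for time-harmonic Maxwell equations, Math. Comp. 81 (2012).

[28] J. Zhou, X. Hu, L. Zhong, S. Shu and L. Chen, Two-grid methods for Maxwell eigenvalue problems, SIAM J. Numer. Anal. 52 (2014).
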